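\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Assignment Games with Conflicts: The Exact Price of Total Anarchy\\ on Related Machines and with Polynomial Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Balancing with Conflicts, each of $n$ unit jobs picks one of $m$ machines and pays for the load and for the conflicting jobs that it finds there. Anshelevich, Postl and Wexler bounded the price of total anarchy by $2-\frac1m+\frac{m-1}{n}$ for identical machines with linear latency and $n\ge m$. They left related machines and other latencies open. We find the exact worst case on related machines for every $n$ and $m$. For $n\ge m$ it never exceeds their bound, and it is strictly smaller unless $m$ divides $n$. We then let each machine charge its own polynomial, with nonnegative coefficients and degree at most $d$, in the load plus $\beta\ge0$ times the number of conflicts. For every $d$ and $\beta$ we find the exact price of total anarchy, as a supremum over all $n$ and $m$. For $\beta=1$ it is $3$ at $d=1$, $25$ at $d=2$, and $(1+o(1))2^{d^2}$ as $d$ grows. The proof uses a characterization that is valid for every class of positive nondecreasing cost functions. For identical linear machines we also close the remaining gap in the model with friendship edges, and we prove the conjectured bound $2-\frac1m$ on the pure price of anarchy.
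\end{abstract}

\section{Introduction}

The machines in a computing cluster are seldom alike. Some are faster than others, and many slow down more than proportionally as work accumulates. Jobs also interfere with each other unevenly: two jobs that compete for one cache or disk delay each other more than two unrelated jobs do. When users place their own jobs, all of these effects shape the outcome, and one would like to know how much efficiency is lost.

Anshelevich, Postl and Wexler \cite{APW} modeled uneven interference with a game called \emph{Balancing with Conflicts}. The $n$ jobs are the nodes of a graph, and each chooses one of $m$ identical machines. A job pays the number of jobs on its machine plus the number of its neighbors there. Their main theorem \cite[Theorem 3.1]{APW} says that for $n\ge m$ this game is $(\lambda,0)$-semi-smooth with
\begin{equation}\label{eq:apw}
\lambda=2-\frac1m+\frac{m-1}{n}.
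\end{equation}
Hence \eqref{eq:apw} bounds the \emph{price of total anarchy}, the largest ratio between the cost of a coarse correlated equilibrium and the optimal cost. They asked for extensions to other latency functions, and named tight bounds for related machines as the first open case.

This paper gives exact answers for related machines and for polynomial latencies. Unequal speeds turn out to cost nothing beyond \eqref{eq:apw}. Nonlinearity is much more expensive, because conflicts can make it so costly to move that jobs tolerate a very unbalanced assignment.

\subsection{Our Contributions}

Throughout, jobs have unit size and may use every machine. Below, $x$ is the load of a job's machine $k$, and $y$ is the number of its neighbors there. Table~\ref{tab} lists the results for conflicts of unit weight.

\begin{table}[h]
\centering
\def\arraystretch{1.5}
\begin{tabular}{|r|c|c|}
\hline
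Cost of a job & Bound in \cite{APW} & Exact value\\
\hline\hline
$x+y$ & $2-\frac1m+\frac{m-1}{n}$ & $\frac{n(2n+m-1)}{n^2+\bar n(m-\bar n)}-\frac1m$\\
\hline
$(x+y)/v_k$ & open & $2-\frac1m+\frac{m-1}{n}-\frac{\bar n(m-\bar n)}{mn^2}$\\
\hline
$p_k(x+y)$, degree at most $1,2,3$ & open & $3,\quad 25,\quad 816.8\ldots$\\
\hline
$p_k(x+y)$, degree at most $d$ & open & $\Lambda_{d,1}=(1+o(1))\,2^{d^2}$\\
\hline
\end{tabular}
\caption{The worst-case price of total anarchy. In the first two rows $n\ge m$ are fixed and $\bar n=n\bmod m$. The last two rows are suprema over all $n$, $m$ and polynomials $p_k$ with nonnegative coefficients. The number $\Lambda_{d,\beta}$ is defined in \eqref{eq:Lambda}.}
\label{tab}
\end{table}

Our first result concerns \emph{related machines}, where a job pays $(x+\beta y)/v_k$ for a speed $v_k$ and a conflict weight $\beta\ge0$. Theorem~\ref{thm:related} gives a semi-smoothness bound that a mixed Nash equilibrium attains for every $n$, $m$ and $\beta$. For $\beta=1$ and $n\ge m$, it extends \eqref{eq:apw} to arbitrary speeds and lowers it whenever $m\nmid n$. Since \cite{APW} does not specify how speed should act on conflicts, we also prove the upper bound when it acts on the load alone.

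Our main result, Theorem~\ref{thm:poly}, concerns \emph{polynomial latencies}, where a job pays $p_k(x+\beta y)$ and $p_k$ has nonnegative coefficients. It gives the exact supremum $\Lambda_{d,\beta}$ of the price of total anarchy for every degree $d$ and every $\beta\ge0$. The proof starts from Theorem~\ref{thm:general}. For any class of positive nondecreasing cost functions, that theorem turns the problem into an optimization over load distributions of single machines, in which no graph appears.

We also settle two questions about identical linear machines. For \emph{Balancing with Conflicts and Friendship}, Theorem~\ref{thm:friend} gives the exact value for all parameters. This includes the range in which friendship outweighs load, where \cite[Theorem 3.10]{APW} leaves a gap. Theorem~\ref{thm:pure} proves the bound $2-\frac1m$ for pure equilibria of the original game, which \cite{APW} conjectured for $n>m^2$.

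\subsection{Related Work}

The closest work is \cite{APW}, whose theorem numbers we quote from the arXiv version. Sections~\ref{sec:related} and~\ref{sec:friend} refine its method of deviating to a random machine and counting edges against the optimum. All our examples for linear latencies adapt its complete multipartite graphs. The price of total anarchy is due to Blum et al.\ \cite{BHLR} and smoothness to Roughgarden \cite{R}. Semi-smoothness comes from \cite{LL,CKK}.

Without conflicts, our games are symmetric unweighted load balancing games. Bounds of the form $1+\frac{m-1}{n}$ for their mixed equilibria under linear latencies go back to L\"ucking et al.\ \cite{LMMR}, and affine latencies are treated in \cite{BV20}. We claim no novelty for the case $\beta=0$, $d=1$. Gairing et al.\ \cite{GLMMR} studied fully mixed equilibria under convex latencies and obtained Bell-number bounds for identical links. For pure equilibria the nonatomic bounds apply \cite{F}. With weighted jobs or restricted strategy sets, polynomial load balancing games are as inefficient as general congestion games; see \cite{BGR,BV22}. We do not know of an earlier exact value for coarse correlated equilibria in the symmetric unweighted case with $d\ge2$, even for $\beta=0$.

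Several of our tools have precedents. Aland et al.\ \cite{ADGMS} found that the price of anarchy of unweighted polynomial congestion games is governed by the two integers next to the root of a polynomial, and the same happens here. Matching a worst-case instance with dual multipliers follows the primal-dual approach of \cite{NR,B}. Equilibria in which jobs take turns being crowded appear, for the makespan objective, in \cite{BHLR}. Kashaev \cite{K} uses positive semidefinite certificates to bound the price of anarchy of other scheduling games.

\section{Preliminaries and Smoothness Concepts}

\textbf{The Game.} There are jobs $N=\{1,\dots,n\}$, machines $M=\{1,\dots,m\}$ and a simple graph $G=(N,E)$. A state $\s\in M^N$ places a set $X_k(\s)$ of $x_k(\s)$ jobs on machine $k$. We write $e(i,X)$ for the number of neighbors of $i$ in $X$. A \emph{cost function} is a positive function $f(x,y)$ of integers $0\le y<x$ that is nondecreasing in each argument. Machine $k$ has a cost function $f_k$, and a job $i$ on it pays
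\[
c_i(\s)=f_k\big(x_k(\s),\,e(i,X_k(\s))\big).
\]
The social cost is $c(\s)=\sum_i c_i(\s)$, and $\s^*$ is a state that minimizes it.

\textbf{Equilibrium Concepts.} A random state $\s$ is a \emph{coarse correlated equilibrium} (CCE) if $\E\,c_i(\s)\le\E\,c_i(k,s_{-i})$ for all $i$ and $k$. It is a \emph{correlated equilibrium} if this remains true conditioned on $s_i$. Mixed and pure Nash equilibria are the CCE with independent and with deterministic coordinates, respectively. The price of total anarchy of a game is the maximum of $\E\,c(\s)/c(\s^*)$ over its CCE. For a class of games we take the supremum.

\begin{mydef}\textbf{(Semi-Smooth Games)}
A game is \emph{$(\lambda,0)$-semi-smooth} if there are mixed strategies $\sigma_i$ with $\sum_i\E\,c_i(\sigma_i,s_{-i})\le\lambda\,c(\s^*)$ in all states $\s$.
\end{mydef}

Averaging this inequality over a CCE shows that the price of total anarchy is at most $\lambda$.

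\textbf{Balanced Loads.} A vector of $m$ integers with sum $n$ is \emph{balanced} if each entry is $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Balanced vectors minimize the sum of squares, and the minimum is
\[
q=\frac{n^2+\bar n(m-\bar n)}{m},\qquad \bar n=n\bmod m .
\]
Let $I$ be the number of edges whose ends share a machine in $\s^*$. Counting the pairs that $\s^*$ separates gives
\begin{equation}\label{eq:edges}
2|E|\le n^2-\sum_k x_k(\s^*)^2+2I\le n^2-q+2I .
\end{equation}

\section{Linear Latencies}

\subsection{Balancing with Conflicts on Related Machines}\label{sec:related}

\textbf{Definition.} Machine $k$ has a speed $v_k>0$ and the cost function $(x+\beta y)/v_k$, where $\beta\ge0$. The game of \cite{APW} has $\beta=1$ and unit speeds. In the \emph{additive variant}, the cost function is $x/v_k+y$ and $\beta$ denotes an upper bound on the speeds.

\begin{thm}\label{thm:related}
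Balancing with Conflicts on related machines is $(\lambda,0)$-semi-smooth with
\[
\lambda=1+\frac{\min\{m,n\}-1}{n}+\beta\Big(1-\frac{q}{n^2}\Big),
\]
and so is the additive variant. In the first model, for all $n$, $m$ and $\beta$, some instance has a mixed Nash equilibrium of cost $\lambda\,c(\s^*)$.
\end{thm}

Setting $\beta=1$ gives the second row of Table~\ref{tab}. The deviation that proves the bound ignores the machines left empty by the optimum and weights the others by speed.

\begin{proof}[Proof of the upper bound]
Let $K$ be the set of machines used by $\s^*$, so that $|K|\le\min\{m,n\}$, and let $V=\sum_{k\in K}v_k$. In both models the cost function has the form $x/v_k+b_ky$. Put $\eta=\max_{k\in K}b_kv_k$. In both models $\eta\le\beta$, and $b_k\ge\eta/V$ for all $k\in K$. By the Cauchy--Schwarz inequality,
\[
c(\s^*)\ge\sum_{k\in K}\frac{x_k(\s^*)^2}{v_k}+\frac{2\eta I}{V}\ge\frac{n^2+2\eta I}{V}.
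\]
Let $\sigma_i$ choose $k\in K$ with probability $v_k/V$. In any state $\s$,
\[
\E\,c_i(\sigma_i,s_{-i})\le\frac1V\sum_{k\in K}\Big(1+|X_k(\s)\setminus\{i\}|+\eta\,e(i,X_k(\s))\Big)\le\frac{|K|+n-1+\eta\deg(i)}{V}.
\]
By \eqref{eq:edges}, the sum over $i$ is at most $(\lambda n^2+2\eta I)/V\le\lambda\,c(\s^*)$.
\end{proof}

The following example completes the proof of Theorem~\ref{thm:related}.

\begin{claim}
For all $n$, $m$ and $\beta$, some instance with cost functions $(x+\beta y)/v_k$ has a mixed Nash equilibrium of cost at least $\lambda\,c(\s^*)$.
\end{claim}

\begin{proof}
If $m>n$, make $m-n$ machines so slow that nobody wants them. If $m=1$, then $\lambda=1$. So assume $2\le m\le n$. Take a balanced vector $(h_k)$, speeds $v_k=h_k$, and the complete multipartite graph with parts of sizes $h_1,\dots,h_m$. Then $2|E|=n^2-q$. Placing part $k$ on machine $k$ shows that $c(\s^*)\le n$.

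Let $T=\sum_t\frac{(1+\beta)h_t}{1+\beta h_t}\ge m$. For a job $j$ in part $t$, set
\[
z_j=\frac{1}{(1+\beta h_t)(T-1)},\qquad \pi_{jk}=\frac{h_k+(mh_k-n)z_j}{n}.
\]
The $\pi_{jk}$ sum to $1$ over $k$. They are nonnegative because $n-mh_k\le m-1$, $z_j\le\frac1{m-1}$ and $h_k\ge1$. Let each job $j$ independently choose machine $k$ with probability $\pi_{jk}$.

Put $w_{ij}=1+\beta$ for adjacent jobs and $w_{ij}=1$ otherwise. For $i$ in part $t$,
\[
\sum_{j\ne i}w_{ij}z_j=(1+\beta)\sum_jz_j-(1+\beta h_t)z_i=\frac{T}{T-1}-\frac1{T-1}=1 .
\]
The expected cost of $i$ on machine $k$ is therefore
\[
\frac1{h_k}\Big(1+\sum_{j\ne i}w_{ij}\pi_{jk}\Big)=\frac{n+m-1+\beta\deg(i)}{n}.
\]
This does not depend on $k$, so we have a Nash equilibrium. Its cost is $n+m-1+\beta(n^2-q)/n=\lambda n$.
\end{proof}

When $m\mid n$ the speeds in this example are equal. Rescaling them to $\beta$ shows that the bound is then tight for the additive variant too.

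\subsection{Balancing with Conflicts and Friendship}\label{sec:friend}

\textbf{Definition.} In this model from \cite{APW}, the machines are identical and there are disjoint sets $E^-$ of conflict edges and $E^+$ of friendship edges. A job pays $\alpha>0$ for each job on its machine, $\beta\ge0$ for each conflicting job on its machine, and $\gamma\ge0$ for each friend placed elsewhere. Let
\[
\rho(Q)=\frac{\alpha n(n+m-1)+\beta(n^2-Q)+\gamma(m-1)(Q-n)}{\alpha mQ}.
\]

\begin{thm}\label{thm:friend}
For all $n,m,\alpha,\beta,\gamma$, the game is $(\lambda,0)$-semi-smooth with $\lambda=\max\{\rho(q),\rho(n^2)\}$, and some instance has a mixed Nash equilibrium of cost $\lambda\,c(\s^*)$.
\end{thm}

The choice $\alpha=\beta=1$, $\gamma=0$ gives the first row of Table~\ref{tab}.

\begin{proof}
As in \cite{APW}, let each $\sigma_i$ be uniform. In every state the expected deviation costs sum to
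\[
U=\frac{\alpha n(n+m-1)+2\beta|E^-|+2\gamma(m-1)|E^+|}{m}.
\]
Let $Q=\sum_kx_k(\s^*)^2\in[q,n^2]$. Suppose $\s^*$ keeps $I^-$ conflicting pairs together and separates $I^+$ pairs of friends. Then $c(\s^*)=\alpha Q+2\beta I^-+2\gamma I^+$. Also $2|E^-|\le n^2-Q+2I^-$ and $2|E^+|\le Q-n+2I^+$, so
\[
U\le\rho(Q)\,\alpha Q+2\beta I^-+2\gamma I^+ .
\]
Since $\rho$ is affine in $1/Q$, we have $\rho(Q)\le\lambda$. Since $n\le q\le n^2$ and $mq\le n^2+n(m-1)$, we have $\lambda\ge\rho(q)\ge1$. Hence $U\le\lambda\,c(\s^*)$.

For tightness, take $Q\in\{q,n^2\}$ with $\rho(Q)=\lambda$. Split the jobs into at most $m$ sets whose squared sizes sum to $Q$. Make all pairs within a set friends, and let all other pairs conflict. Then $c(\s^*)\le\alpha Q$. The uniform profile is a Nash equilibrium by symmetry, and it costs $U=\lambda\alpha Q$.
\end{proof}

\subsection{Pure Nash Equilibria}

We return to the original cost function $x+y$. Theorem 3.3 of \cite{APW} bounds the pure price of anarchy by $2-\frac mn$, with a matching example at $n=m^2$. The next theorem is stronger for all $n>m^2$.

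\begin{thm}\label{thm:pure}
On $m$ identical machines with cost function $x+y$, every pure Nash equilibrium costs at most $(2-\frac1m)\,c(\s^*)$. The bound is attained whenever $m^2\mid n$.
\end{thm}

\begin{proof}
We may assume $m\ge2$, so that $\lambda=2-\frac1m\ge\frac32$. Let $\s$ be an equilibrium with loads $x_k$, and let $n_{kt}=|X_k(\s)\cap X_t(\s^*)|$. For a job $i\in X_k(\s)\cap X_t(\s^*)$ and any machine $l$,
\[
c_i(\s)\le c_i(l,s_{-i})\le 2x_l-n_{lt}+\mathbf 1_{l\ne k}+e\big(i,X_l(\s)\cap X_t(\s^*)\big).
\]
Let $P$ be a row-stochastic matrix such that $P+P^{\top}$ is positive semidefinite. Weight this inequality by $P_{kl}$ and sum over $l$ and $i$. The last terms contribute at most $2I$. The quadratic form of $P$ is convex, so $\sum_t\sum_{k,l}P_{kl}n_{kt}n_{lt}\ge\frac1m\sum_{k,l}P_{kl}x_kx_l$. Using $1\le\frac23\lambda$, we get
\begin{align}
c(\s)&\le\lambda\sum_{k,l}P_{kl}x_kx_l+\sum_{k\ne l}P_{kl}x_k+2I\notag\\
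&\le\lambda\Big(\sum_kx_k^2-\sum_{k\ne l}P_{kl}x_k\big(x_k-x_l-\tfrac23\big)\Big)+2I.\label{eq:pure}
\end{align}
Since $c(\s^*)\ge q+2I$, it suffices to find such a $P$ for which the large bracket equals $q$.

Fix a balanced vector $(h_k)$. Call $k$ \emph{heavy} if $x_k>h_k$ and \emph{light} if $x_k<h_k$. For heavy $k$ and light $l$, choose $g_{kl}\ge0$ with $\sum_lg_{kl}=x_k-h_k$ and $\sum_kg_{kl}=h_l-x_l$. For such a pair write $\Delta=x_k-x_l$ and $\delta=h_k-h_l\in\{-1,0,1\}$. Then
\[
1\le x_k-h_k\le\Delta-\delta-1,\qquad\text{and so}\qquad \tau_{kl}:=\frac{\Delta+\delta}{\Delta-2/3}\in[0,2].
\]
Set $P_{kl}=g_{kl}\tau_{kl}/x_k$ for these pairs. Set the other off-diagonal entries to $0$, and choose the diagonal so that each row sums to $1$. The bracket in \eqref{eq:pure} becomes
\[
\sum_kx_k^2-\sum_{k,l}g_{kl}(x_k+h_k-x_l-h_l)=\sum_kh_k^2=q.
\]

It remains to check the conditions on $P$. No job on a heavy machine $k$ gains by moving to a light machine $l$. Thus $x_k\le2x_l+1$, that is, $x_k\ge2\Delta-1$. Since $\delta(\delta+1)\ge0$ and $3\Delta^2-5\Delta+4>0$,
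\[
\tau_{kl}(x_k-h_k)\le\frac{\Delta(\Delta-1)-\delta(\delta+1)}{\Delta-2/3}\le\frac23(2\Delta-1)\le\frac23x_k .
\]
So the off-diagonal entries of a heavy row sum to at most $\frac23$, and $P_{kk}\ge\frac13$. For light $l$ we have $P_{ll}=1$. Every heavy $k$ has $x_k\ge h_l$, so the off-diagonal entries of column $l$ sum to at most $2(h_l-x_l)/h_l\le2$. Hence $P$ is stochastic, and $P+P^\top$ is diagonally dominant with positive diagonal, which makes it positive semidefinite.

If $m^2\mid n$, take the complete $m$-partite graph with equal parts, for which $c(\s^*)=n^2/m$. Spread every part evenly over the machines. Each job then pays $\lambda n/m$, and any move raises its cost by $1$.
\end{proof}

\section{Nonlinear Latencies}

With linear latencies, the cost of a random deviation could be bounded without reference to the state. We now have to take the distribution of the loads into account.

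\subsection{Arbitrary Cost Functions}

\textbf{Definition.} For a cost function $f$, let $f^+(x)=f(x+1,x)$. This bounds what any job pays by choosing a machine of current load $x$. A \emph{template} over a class $\mathcal F$ of cost functions has finitely many \emph{types}. Type $t$ has a weight $w_t>0$, a function $f_t\in\mathcal F$, and finitely supported nonnegative integer random variables $\xi_t,\zeta_t,\omega_t$ with $\zeta_t\in\{0,\xi_t-1\}$. These stand for the equilibrium load, the conflicts per job, and the optimal load. With the convention that an empty machine costs $0$, let
\[
\nu=\sum_tw_t\E\,\xi_t,\qquad C=\frac1\nu\sum_tw_t\E[\xi_tf_t(\xi_t,\zeta_t)],\qquad C^*=\frac1\nu\sum_tw_t\E[\omega_tf_t(\omega_t,0)].
\]
We require
\[
\text{(T1)}\quad\sum_tw_t\E\,\omega_t=\nu>0,\qquad\qquad\text{(T2)}\quad\E\,f_t^+(\xi_t)\ge C\ \text{ for all }t.
\]
The \emph{value} of the template is $C/C^*$.

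\begin{thm}\label{thm:general}
For every nonempty class $\mathcal F$ of cost functions, the price of total anarchy of the games with all $f_k\in\mathcal F$ equals the supremum of the values of templates over $\mathcal F$. If $\mathcal F$ consists of one function, correlated equilibria approach this supremum.
\end{thm}

\begin{proof}
Given a CCE $\s$, create one type of weight $1$ for each machine, with $\xi_k=x_k(\s)$ and $\omega_k=x_k(\s^*)$. The total cost on a machine of load $x\ge1$ lies between $xf_k(x,0)$ and $xf_k(x,x-1)$, so we can randomize $\zeta_k$ to match it in expectation. Then $nC=\E\,c(\s)$ and $nC^*\le c(\s^*)$, and (T1) holds with $\nu=n$. Averaging $\E\,c_i(\s)\le\E\,c_i(k,s_{-i})\le\E\,f_k^+(\xi_k)$ over $i$ gives (T2). This proves the upper bound.

For the lower bound, fix a template. We may assume that its value exceeds $1$. We turn it into a game in three steps, each of which loses arbitrarily little.

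\emph{Step 1: making (T2) strict.} Since $C^*<C$, some $f=f_t$ has $f(1,0)<C$. If there is a largest $x$ with $f(x,0)<C$, let $\xi$ be that constant. Otherwise let $\xi=\xi_t$, which is not identically $0$ because $f^+(0)<C$. In both cases $\E\,f^+(\xi)\ge C$ and $\E[\xi f(\xi,0)]<C\,\E\,\xi$. Add a type of small weight with function $f$ and variables $(\xi,0,\xi)$. This preserves (T1) and strictly lowers $C$, so (T2) becomes strict for all types. Now merge types that have the same function by taking their weighted mixture.

\emph{Step 2: making the data integral.} Consider the positive numbers among $w_t\Pr(\xi_t=x,\zeta_t=y)$ and $w_t\Pr(\omega_t=o)$. They are subject to the strict inequalities (T2) and to homogeneous linear equations with integer coefficients. These equations are (T1) and, for each type, the equality of its two total masses. So we may perturb the numbers to rationals and then scale them to integers. The template now describes $w_t$ machines of each type $t$ and two assignments of $\nu$ \emph{slots} $0,\dots,\nu-1$ to them. Assignment $\mathcal A$ has the loads $\xi_t$, and assignment $\mathcal O$ has the loads $\omega_t$. Call a machine \emph{free} if it has $\zeta_t=0$ in $\mathcal A$.

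\emph{Step 3: building the graph.} Take a large prime $R>\nu$ and $R$ copies of this set of machines, indexed by $\mathbb Z_R$. The jobs are the pairs $(u,z)\in\{0,\dots,\nu-1\}\times\mathbb Z_R$. For $j=0,\dots,\nu$, let the state $\s^j$ send job $(u,z)$ to copy $z-ju$. There it takes slot $u$ of $\mathcal O$ if $j=0$, and slot $(u+j)\bmod\nu$ of $\mathcal A$ if $j\ge1$. Each slot of each copy is filled once. As $R>\nu$ is prime, two distinct jobs lie in the same copy for at most one $j$.

Join two jobs by an edge unless they share a machine in $\s^0$ or share a free machine in some $\s^j$ with $j\ge1$. Then $c(\s^0)=R\nu C^*$. For $j\ge1$, the jobs on a machine in $\s^j$ form an independent set if it is free and a clique otherwise. Each job has at most $\nu(\nu+1)$ non-neighbors, counting itself.

Draw $j$ uniformly from $\{1,\dots,\nu\}$, and in $\s^j$ permute the contents of the machines of each type uniformly at random. Every job occupies a uniformly random slot of $\mathcal A$, so its expected cost is $C$. Suppose it moves to a fixed machine of type $t$. It meets a uniformly random one of $Rw_t$ possibly empty groups, and all but $\nu(\nu+1)$ of these consist only of its neighbors. Its expected cost is thus at least $\E\,f_t^+(\xi_t)-O(1/R)$, which exceeds $C$ for large $R$. We have a CCE of cost $R\nu C\ge(C/C^*)\,c(\s^*)$.

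If $|\mathcal F|=1$, there is a single type. Conditioned on a job's machine, $j$ is still uniform, and any other machine holds a uniformly random one of the other groups. The same estimates show that the equilibrium is correlated.
\end{proof}

\subsection{Polynomial Latencies}

\textbf{Definition.} Fix an integer $d\ge1$ and a weight $\beta\ge0$, and put $a=1+\beta$. Machine $k$ has the cost function $p_k(x+\beta y)$, where $p_k$ is a nonzero polynomial of degree at most $d$ with nonnegative coefficients. Thus $f_k^+(x)=p_k(ax+1)$. Let
\[
B(y)=\frac{(ay+1)^d-1}{y}=a\sum_{i=0}^{d-1}(ay+1)^i .
\]
This is a polynomial of degree $d-1$ with positive coefficients, so $(1+B(y))/y^d$ decreases to $0$. Let $L$ be the largest integer with $L^d\le1+B(L)$.

For a random variable $Z\in\{L,L+1\}$, put $S=\sqrt{B(Z)}$ and $r=\E\,S$. Choose the distribution of $Z$ to satisfy the first equation below, and define $\Lambda_{d,\beta}$ by the second:
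\begin{equation}\label{eq:Lambda}
\E\Big[\frac{Z^d}{1+rS}\Big]=1,\qquad\qquad\frac1{\Lambda_{d,\beta}}=\frac1r\,\E\Big[\frac{S}{1+rS}\Big].
\end{equation}
The first expectation is at most $1$ for $Z\equiv L$ and exceeds $1$ for $Z\equiv L+1$, so a solution exists by continuity. Finding it means solving an equation of degree at most two in $\Pr(Z=L)$. Our proof applies to any solution.

\begin{thm}\label{thm:poly}
For every $d\ge1$ and $\beta\ge0$, the price of total anarchy of this class of games is exactly $\Lambda_{d,\beta}$. The supremum is already approached on related machines with cost functions $(x+\beta y)^d/v_k$ and at most two distinct speeds.
\end{thm}

For $d=1$ we have $S=r=\sqrt a$, so $\Lambda_{1,\beta}=2+\beta$. For $d=2$ and $\beta=1$ we have $B(y)=4y+4$ and $Z\equiv5$, so $\Lambda_{2,1}=25$. Numerically, $\Lambda_{3,1}\approx816.8$. Without conflicts, $\Lambda_{2,0}\approx5.26$ and $\Lambda_{3,0}\approx18.58$. The following consequence, proved at the end of the section, shows how much harm correlation can do.

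\begin{cor}\label{cor:asym}
We have $L^d\le\Lambda_{d,\beta}<(L+1)^d$. For fixed $\beta>0$ and $d\to\infty$, all three quantities are $(1+o(1))(1+\beta)^{d^2}$. On identical machines with cost function $(x+\beta y)^d$, the price of anarchy of correlated equilibria is at least $L^d$, while that of pure equilibria is at most $(2+\beta)^d$.
\end{cor}

Write $\Lambda=\Lambda_{d,\beta}$. We begin with some estimates on $L$ and the lower bound.

\begin{lem}\label{lem:L}
We have $L\ge2$, and $L\ge3$ if $d\ge4$. Moreover $L+1>a^d$ and $B(L+1)<L\,B(L)$.
\end{lem}

\begin{proof}
First, $1+B(2)\ge(3^d+1)/2\ge2^d$, and $1+B(3)\ge(4^d+2)/3\ge3^d$ for $d\ge4$. By the maximality of $L$,
\[
a^d(L+1)^{d-1}\le B(L+1)<(L+1)^d-1\le(aL+1)^d-1=L\,B(L),
\]
which gives the other two statements.
\end{proof}

\begin{claim}\label{cl:lower}
Some template whose functions are at most two multiples of $(x+\beta y)^d$ has value $\Lambda$.
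\end{claim}

\begin{proof}
For each $z$ in the support of $Z$, let $S_z=\sqrt{B(z)}$ and create a type with
\[
w_z=\Pr(Z=z)\frac{S_z}{r},\qquad f_z(x,y)=\frac{(x+\beta y)^d}{1+rS_z},\qquad\zeta_z=0,\qquad\omega_z=1.
\]
Let $\xi_z=z$ with probability $r/(zS_z)$, and $\xi_z=0$ otherwise. This is a probability because $r^2\le B(L+1)<L\,B(L)$. Then $\sum_zw_z\E\,\xi_z=1=\sum_zw_z$, which is (T1). By \eqref{eq:Lambda}, $C=1$ and $C^*=1/\Lambda$. Finally,
\[
\E(a\xi_z+1)^d=1+\frac{r}{zS_z}\,zB(z)=1+rS_z,
\]
so (T2) holds with equality.
\end{proof}

For the upper bound we construct multipliers that certify the optimality of this template. On $y>0$, the function $H(y)=y^d/B(y)$ is strictly increasing and $J(y)=(r+B(y)^{-1/2})^2$ is nonincreasing. Let $(\mu,\theta)$ be the positive multiple of $\big(J(L)-J(L+1),\,H(L+1)-H(L)\big)$ for which
\[
g(y):=\mu H(y)+\theta J(y)\qquad\text{satisfies}\qquad g(L)=g(L+1)=1 .
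\]
Then $\mu\ge0$ and $\theta>0$. Put $\kappa=1-\theta r^2$. Multiply $g(Z)=1$ by $S^2/(1+rS)$ and take expectations. By \eqref{eq:Lambda},
\[
\mu+\theta(1+r^2)=\E\Big[\frac{S^2}{1+rS}\Big]=\frac1r\,\E\Big[S-\frac{S}{1+rS}\Big]=1-\frac1\Lambda ,
\]
that is,
\begin{equation}\label{eq:dual}
\kappa-\mu-\theta=1/\Lambda .
\end{equation}

\begin{lem}\label{lem:shape}
If $y>0$ and $y\notin(L,L+1)$, then $g(y)\ge1$. If $d=1$, then $g\equiv1$.
\end{lem}

\begin{proof}
For $d=1$, $J$ is constant and $\mu=0$. Let $d\ge2$, so that $B>a$ and $B'>0$. Differentiating $yB=(ay+1)^d-1$ gives $B+yB'=da(ay+1)^{d-1}$. Since $B-a(ay+1)^{d-1}=(B-a)/(ay+1)$, we obtain
\begin{equation}\label{eq:elastic}
dB-yB'=B+d\,\frac{B-a}{ay+1}.
\end{equation}
Now $B^2g'=\mu y^{d-1}(dB-yB')-\theta(1+r\sqrt B)B'$. By \eqref{eq:elastic}, $g'$ has the sign of
\[
\mu\cdot\frac{y^{d-2}}{B'}\cdot\frac{\sqrt B}{1+r\sqrt B}\cdot\Big(y\sqrt B+\frac{d\,y}{ay+1}\Big(\sqrt B-\frac a{\sqrt B}\Big)\Big)-\theta .
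\]
The three factors after $\mu$ are positive and nondecreasing. For the first, this holds because $B'$ has degree $d-2$ and positive coefficients. By Rolle's theorem $g'$ vanishes somewhere in $(L,L+1)$. Hence $g$ is nonincreasing on $(0,L]$ and nondecreasing on $[L+1,\infty)$.
\end{proof}

The variable $y$ will be the ratio of a machine's equilibrium load to its optimal load $o$. For $o\ge2$ it can fall in $(L,L+1)$, where $g$ may dip below $1$. On such a machine, however, a deviating job adds relatively less load. The next lemma shows that this always compensates. For $h,b>0$ define
\[
\Gamma(h,b)=\mu\,\frac hb+\theta\big(r+b^{-1/2}\big)^2,
\]
so that $g(y)=\Gamma(y^d,B(y))$. Note that $\Gamma(h,b)\ge\Gamma(h',b')$ whenever $b\le b'$ and $h/b\ge h'/b'$.

\begin{lem}\label{lem:round}
Let $x,o\ge1$ and $0\le j\le d$ be integers. Put $y=x/o$ and $b=\big((ay+1/o)^j-1\big)/y$. If $b>0$, then $\Gamma(y^j,b)\ge1$.
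\end{lem}

\begin{proof}
The number $z=ay+1/o$ exceeds both $1$ and $y$, and $z^d-1\ge z^{d-j}(z^j-1)$. So replacing $j$ by $d$ does not decrease $b$ and does not increase $y^j/b$. We may therefore assume $j=d$.

Since $b\le B(y)$, we have $\Gamma(y^d,b)\ge g(y)$. By Lemma~\ref{lem:shape} we are done unless $d\ge2$ and $L<y<L+1$. In that case $o\ge2$, and with $y_1=y-\frac1{2a}$ we get
\begin{equation}\label{eq:shift}
b\le\frac{(ay_1+1)^d-1}{y}=\frac{y_1}{y}B(y_1).
\end{equation}
If $y_1\le L$, then $\Gamma(y^d,b)\ge g(y_1)\ge1$. So assume $L<y_1<L+1$.

\emph{Case 1: $ad\le3L$.} Let $W\in\{L,L+1\}$ be random with mean $y_1$. As $B$ is convex, $\E\,B(W)\ge B(y_1)\ge b$. Hoeffding's lemma \cite{H} states that $\E\,e^{sV}\le e^{s^2/8}$ for every real $s$ and every mean-zero random variable $V$ confined to an interval of length $1$. Hence
\[
\E\,W^d\le y_1^d\,\E\,e^{d(W-y_1)/y_1}\le\big(y_1e^{d/(8y_1^2)}\big)^d .
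\]
Using $ad\le3y_1$ and $ay_1\ge2$, we have
\[
\frac d{8y_1^2}\le\frac3{8ay_1}\le\frac1{2ay_1+1}\le\ln\Big(1+\frac1{2ay_1}\Big)=\ln\frac y{y_1},
\]
so $\E\,W^d\le y^d$. The function
\[
(h,b')\mapsto b'\big(\Gamma(h,b')-1\big)=\mu h+\theta+2\theta r\sqrt{b'}-\kappa b'
\]
is concave and vanishes at both values of $(W^d,B(W))$. By Jensen's inequality it is nonnegative at their mean. Therefore $\Gamma(y^d,b)\ge\Gamma(\E\,W^d,\E\,B(W))\ge1$.

\emph{Case 2: $ad>3L$.} Lemma~\ref{lem:L} gives $ad>2(L+1)>2a^d$. So $a^{d-1}<d/2<(3/2)^{d-1}$, and $a<3/2$. Then $d>2L\ge4$, which forces $L\ge3$ and in turn $d>6$. In particular $6a\le d+3$, or equivalently $1+\frac d{3a}\le\frac{d+1}{2a}$. By \eqref{eq:elastic}, $uH'(u)/H(u)\le1+\frac d{3a}$ for $u\ge3$. Since $L+1<y_1+1$ and the logarithm is concave,
\[
\ln\frac{H(L+1)}{H(y_1)}\le\frac{d+1}{2a}\ln\Big(1+\frac1{y_1}\Big)\le(d+1)\ln\Big(1+\frac1{2ay_1}\Big)=(d+1)\ln\frac y{y_1}.
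\]
With \eqref{eq:shift}, this gives $y^d/b\ge(y/y_1)^{d+1}H(y_1)\ge H(L+1)$. Also $b\le B(L+1)$. Hence $\Gamma(y^d,b)\ge g(L+1)=1$.
\end{proof}

We can now prove the single-machine inequality that takes the place of semi-smoothness.

\begin{lem}\label{lem:local}
Let $p$ be a polynomial of degree at most $d$ with nonnegative coefficients. Let $\xi$ be a finitely supported nonnegative integer random variable with $\E\,p(a\xi+1)\ge1$. Then every integer $o\ge0$ satisfies
\[
o\,p(o)+\mu\,\E[\xi\,p(\xi)]+\theta\,\E\,\xi\ge\kappa\,o .
\]
\end{lem}

\begin{proof}
The case $o=0$ is clear. Otherwise let $Y=\xi/o$, $u=\E\,Y$ and $\tau=\kappa-\theta u<1$. We must show that $p(o)+\mu\,\E[Yp(\xi)]\ge\tau$, and we may assume $\tau>0$. It suffices to prove this with $\tau\,\E\,p(a\xi+1)$ on the right. That inequality is linear in $p$, and for the monomial of degree $j$ it reads
\begin{equation}\label{eq:mono}
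1+\mu\,\E\,Y^{j+1}\ge\tau\,\E(aY+1/o)^j .
\end{equation}
This is immediate if $u=0$. For $u>0$ it follows by taking expectations, once we show that each value $y$ of $Y$ satisfies
\[
\tau\big((ay+1/o)^j-1\big)\le\mu y^{j+1}+(1-\tau)\frac yu .
\]
We may assume the left side is positive. Then $y>0$, and the left side is $\tau by$ with $b>0$ as in Lemma~\ref{lem:round}. Since $1-\tau=\theta(r^2+u)$, the AM--GM inequality gives
\begin{align*}
\mu y^j+\frac{1-\tau}u-\tau b&=\mu y^j+\theta\Big(1+\frac{r^2}u+ub+r^2b\Big)-b\\
&\ge\mu y^j+\theta\big(1+r\sqrt b\big)^2-b=b\big(\Gamma(y^j,b)-1\big).
\end{align*}
This is nonnegative by Lemma~\ref{lem:round}, which proves \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Theorem~\ref{thm:general} and Claim~\ref{cl:lower}, it remains to show that every template has value at most $\Lambda$. Scale all its polynomials by a common factor so that $C=1$. By (T2), Lemma~\ref{lem:local} applies to each type $t$ and each value $o$ of $\omega_t$. Average over $\omega_t$ and sum with the weights $w_t$. Using (T1) and $\sum_tw_t\E[\xi_tp_t(\xi_t)]\le\nu C=\nu$, we get
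\[
\nu C^*+\mu\nu+\theta\nu\ge\kappa\nu .
\]
By \eqref{eq:dual}, $C^*\ge1/\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Jensen's inequality in \eqref{eq:Lambda} gives $\Lambda\ge1+r^2\ge1+B(L)\ge L^d$. From $rS\le B(L+1)$ we get $\Lambda\le1+B(L+1)<(L+1)^d$. Next, Lemma~\ref{lem:L} and $L^d\le1+B(L)$ give
\[
a^d-1<L\le1+a^d\Big(1+\frac1{aL}\Big)^d .
\]
For fixed $a>1$ this yields $L=a^d+O(d)$, and the asymptotic statement follows.

On identical machines, take one type with $\zeta=0$ and $\omega=1$. Let $\xi=L$ with probability $1/L$, and $\xi=0$ otherwise. Then $C^*=1$ and $C=L^d\le1+B(L)=\E(a\xi+1)^d$, so Theorem~\ref{thm:general} gives the bound for correlated equilibria. In a pure equilibrium each job pays at most $(an/m+1)^d$, since some machine has load at most $n/m$. By convexity, the average cost in any state is at least $\max\{1,n/m\}^d$. The ratio is thus at most $(a+1)^d$.
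\end{proof}

\section{Conclusion and Future Work}

We have determined the price of total anarchy of Balancing with Conflicts on related machines for each $n$ and $m$. For polynomial latencies with nonnegative coefficients, we have determined its supremum over all $n$ and $m$. In the worst polynomial instances, no two conflicting jobs share a machine in the equilibrium. The conflicts do their damage only by discouraging moves.

Our nonlinear lower bounds need many machines and a dense graph, so the exact values for fixed $n$ and $m$, or for graphs of bounded degree, are still to be found. These lower bounds also rely on correlation, and we have not determined the worst mixed Nash equilibrium for $d\ge2$. Finally, Theorem~\ref{thm:general} applies to other ways of combining load and conflicts, such as $p_k(x)+y$. Solving the resulting optimization problems in closed form is a natural next step.

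\end{document}
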